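# When does undersampling help doubly-robust estimators? Exact worst-case errors for propensity scores selected by a proper loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undersampling the controls and calibrating the fitted propensity score can improve double machine learning (DML) in simulations, although it leaves the usual limit distribution unchanged. We determine when it helps in the worst case, for scores chosen by minimizing a proper loss over $M$ candidates that include the true score, under bounded odds ratios. For a fixed design we obtain the worst-case error over candidate sets with its exact asymptotic constant. For an arbitrary treated share, and under a mild regularity condition on the loss, we prove matching finite-sample bounds. The log loss gains nothing from rebalancing, whereas every bounded loss of this kind can lose an unbounded factor when controls are added. Balanced undersampling and balanced class weights restore the minimax rate. These results give a necessary and sufficient condition for DML and its calibrated version to be uniformly equivalent to the efficient oracle.

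**JEL codes:** C14, C21, C52, C55

## 1 Introduction

Many evaluations of an average treatment effect (ATE) compare a few treated units with a large pool of controls. The DML estimator (Chernozhukov et al., 2018) then depends on estimates of very small probabilities. Ballinari (2024) proposes to fit the propensity score on an undersampled dataset and to undo the change in the odds afterwards, as in Dal Pozzolo et al. (2015). His calibrated-undersampled estimator (CU-DML) often beats DML in simulations. His theorem gives the two estimators the same limit, so it cannot say why discarding data should help, or how much should be discarded.

Existing theory points in different directions. For logistic maximum likelihood, resampling does not improve on the full sample (Wang, 2020). For centered forests, whose partitions ignore the data, rebalancing can reduce the variance (Mayala et al., 2025). Xia and Klusowski (2026) bound the risk of rebalanced classifiers, and Zhang et al. (2023) derive doubly robust limit theory with a vanishing treated share. The closest result to ours is due to Foster and Krishnamurthy (2021). They give a heteroscedastic example with two candidates in which least squares misses a small-loss guarantee that the log loss attains. A related weakness of least squares under heavy tails is studied by Han and Wellner (2019).

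This paper solves the worst-case problem for learners that minimize a proper loss over a finite library containing the true score. Let $\lambda$ be the treated share, $n$ the expected number of treated units and $M$ the size of the library. Assuming bounded odds ratios, we prove three main results.

First, for a fixed design and $1\ll\log M\ll n$, we find the exact constant of the worst-case error. The formula covers every loss with a positive continuous weight, every undersampling rate and every class weight.

Second, for regular losses we find the order of the worst-case squared error for all $\lambda\le 1/2$ and $M\ge2$. For the Brier score with $M\le\min(n,1/\lambda)$, it is $M/n$ on the full sample and $(\log M)/n$ after balancing. The gap is present even when the propensity score is constant.

Third, we characterize when DML and CU-DML are uniformly equivalent to the oracle. We also show that the failure of the Brier score is not confined to constructed libraries: it occurs in the logistic model with Gaussian covariates.

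## 2 The price of unbalanced treatment assignment

### 2.1 Notation and causal identification

We observe $N$ i.i.d. copies of $Z=(X,D,Y)$ with a binary treatment $D$. Write $p(X)=\mathbb P[D=1\mid X]$, $\mu_j(X)=\mathbb E[Y\mid D=j,X]$, $\lambda=\mathbb E[D]$ and $n=N\lambda$. We call the law of $(X,D)$ the *design*. Under the usual unconfoundedness and consistency conditions, the ATE is $\theta=\mathbb E[\tau(Z)]$, where

$$\tau(Z)=\mu_1(X)-\mu_0(X)+\frac{D(Y-\mu_1(X))}{p(X)}-\frac{(1-D)(Y-\mu_0(X))}{1-p(X)}.$$

The oracle estimator is $\tilde\theta=N^{-1}\sum_i\tau(Z_i)$, and $V^*=\operatorname{Var}[\tau(Z)]$ is the efficiency bound (Hahn, 1998).

**Assumption 1 (Bounded odds ratios).** $\lambda\le1/2$, and $|\operatorname{logit}p(x)-\operatorname{logit}\lambda|\le B$ for all $x$ and a fixed $B>0$.

This is Ballinari's overlap condition for the balanced score. Unlike him, we allow $\lambda\to0$.

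### 2.2 Proper losses

We use the integral representation of proper losses (Schervish, 1989; Buja et al., 2005):

$$\ell(1,q)=\int_q^1\frac{v(u)}{u}\,du,\qquad \ell(0,q)=\int_0^q\frac{v(u)}{1-u}\,du.$$

The log loss has weight $v=1$. The Brier score $(D-q)^2$ has $v=2u(1-u)$, and the exponential loss has $v=\frac12\{u(1-u)\}^{-1/2}$.

**Assumption 2 (Regularity of the loss).**

(i) $v$ is positive, continuous and integrable on $(0,1)$.

(ii) For some $C$ and all $u\le1/2$, we have $\int_0^uv\le Cuv(u)$, and $C^{-1}\le v(u')/v(u)\le C$ for $u'\in[u/2,u]$.

Part (ii) holds if $v(u)\asymp u^b$ near zero for some $b>-1$.

### 2.3 Calibration estimator

Fix a non-random rate $\gamma\in(0,1]$. For a probability $q$, put

$$q_S=\frac{q}{q+\gamma(1-q)}.$$

Thus $p_S$ and $\lambda_S$ are the propensity score and the treated share after rebalancing. A *library* $\mathcal Q$ is a non-random set of at most $M$ functions of $x$ with values in $[0,1]$. One example, after conditioning, is a set of models fitted on separate data.

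**Step 1.** Give each treated unit the weight $W_i=1$. Under *undersampling*, controls get independent Bernoulli$(\gamma)$ weights. Under *weighting*, they get $W_i=\gamma$. For integer $1/\gamma$, weighting is the same as oversampling the treated by duplication.

**Step 2.** Let $\hat p$ be any minimizer of $\sum_iW_i\,\ell(D_i,q_S(X_i))$ over $q\in\mathcal Q$. This amounts to selecting a model for $p_S$ and calibrating it.

**Step 3.** To estimate the ATE, split the sample into a fixed number $K\ge2$ of equal folds. For each fold, carry out Steps 1 and 2 and fit $\hat\mu_0,\hat\mu_1$ on the other folds. Clip $\operatorname{logit}\hat p$ to $\operatorname{logit}\lambda\pm(B+1)$. Let $\hat\theta$ be the average of the estimated $\tau(Z_i)$ over the held-out units.

The choice $\gamma=1$ gives DML, and undersampling with $\lambda_S=1/2$ gives CU-DML.

Let $\bar q$ be the clipped version of $q$, and let $h_q=\operatorname{logit}q-\operatorname{logit}p$. We measure the error of a score by

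$$e(q)=\mathbb E\left[\frac{|\bar q(X)-p(X)|}{\bar q(X)(1-\bar q(X))}\right].$$

If the outcome regressions are accurate to within $\delta$, the largest possible bias of the doubly robust score is exactly $\delta\,e(q)$; see (A6). By the mean value theorem, the integrand is $|h_q|(1+o(1))$ as $h_q\to0$. It is always comparable to $\min(1,|h_q|)$, with constants depending only on $B$.

### 2.4 Asymptotic results

For numbers $p,q$ and $D\sim\text{Bernoulli}(p)$, define the gain of $q$ over $p$ and its transform by

$$G(p,q)=W\{\ell(D,p_S)-\ell(D,q_S)\},\qquad \chi_t(p,q)=1-\mathbb E\,e^{tG(p,q)},$$

with $G=0$ when $W=0$. Let $I$ be the support of $p(X)$, and set

$$t^*=\sup\{t>0:\chi_t\ge0\text{ on }I\times[0,1]\}.$$

This is the best constant in the central condition of van Erven et al. (2015). Let $\omega=1$ under undersampling and $\omega=(1-p_S)/(1-p)$ under weighting. Define

$$a_t(p)=p(1-p_S)\,t\,v(p_S)\{1-\omega\,t\,v(p_S)\},\qquad \Lambda=\inf_{0<t<t^*}\mathbb E\left[\frac1{4a_t(p(X))}\right].$$

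In Theorems 1 and 2, $\hat p$ is computed from $N$ observations. All proofs are in Appendix A.

**Theorem 1.** *Fix a design, a loss and a rebalancing scheme, under Assumptions 1 and 2(i). Let $M\to\infty$ with $\log M=o(N)$.*

*(i) For every sequence of libraries containing $p$,*

$$e(\hat p)\le(1+o_p(1))\sqrt{\frac{8\Lambda\log M}{N}}.$$

*(ii) If some function of $X$ is uniformly distributed and independent of $p(X)$, then equality holds for some sequence of libraries containing $p$.*

One continuous noise covariate is enough for the condition in (ii). The constant $\Lambda$ ranks losses and rebalancing schemes on any such design.

**Corollary 1.** *In the setting of Theorem 1:*

*(i) $\Lambda\ge\mathbb E[1/\{p(X)(1-p(X))\}]$, with equality for the log loss and $\gamma=1$. When $\gamma=1$, only multiples of the log loss attain this bound for every design.*

*(ii) At the same $\gamma$, weighting never has a larger $\Lambda$ than undersampling.*

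*(iii) For the Brier score with undersampling,*

$$t^*=\min_{p\in I}\frac{\log\{(1-p_S)/p_S\}}{1-2p_S},$$

*where the ratio is $2$ at $p_S=1/2$. If $p$ is constant, the Brier score with balanced weighting attains the bound in (i).*

The next result lets the imbalance vary freely. For $s\le1/2$ and $M\ge2$, define

$$\Psi(s,M)=\sup_{2\le r\le\min(M,1/s)}\ \frac1{\log r}\int_s^{rs}\frac{v(u)}{v(s)}\frac{du}u.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $M\ge2$ and $n\ge20$. Consider undersampling with $\lambda_S\le1/2$, including $\gamma=1$, or weighting with $\lambda_S=1/2$. Write $\Psi=\Psi(\lambda_S,M)$.*

*(i) Suppose $\mathcal Q$ contains some $q^\circ$ with $|h_{q^\circ}|\le1$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$e(\hat p)^2\le C_\alpha\left(\mathbb E[h_{q^\circ}^2]+\frac{\Psi\log M}{n}\right).$$

*(ii) There are a design with treated share $\lambda$ and a library containing $p$ such that, with probability at least $c$,*

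$$e(\hat p)^2\ge c\min\left(1,\frac{\Psi\log M}{n}\right).$$

*If $\lambda_S\le1/4$, the score $p$ can be taken constant.*

*(iii) The lower bound in (ii), with $\Psi$ replaced by $1$, holds for every estimator, for some design and some library containing $p$.*

*The constant $c>0$ depends only on $v$ and $B$, and $C_\alpha$ depends also on $\alpha$.*

Thus $\Psi$ is the factor by which loss minimization misses the minimax rate. Since $\Psi(1/2,M)$ is a constant, balancing restores that rate for every loss covered by Assumption 2.

**Corollary 2.** *Under Assumption 2, $\sup_{s,M}\Psi(s,M)=\infty$ for every bounded loss. If $v(u)\asymp u^b$ near zero and $R=\min(M,1/s)$, then $\Psi\asymp1$ for $b\le0$ and $\Psi\asymp R^b/\log R$ for $b>0$.*

The Brier score, with $b=1$, shows the mechanism. A candidate that happens to give one treated unit a high probability gains about one unit of loss. A relative error $\Delta$ over the whole population costs only about $n\lambda\Delta^2$. Adding controls reduces this cost and leaves the lucky gain unchanged.

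The selected score is then wrong on most of the population, so clipping it afterwards does not help. The effect does require candidates whose odds ratios are much larger than those of the true score.

We now return to the ATE.

**Assumption 3 (Outcomes and their estimators).** $|Y|\le1$, and $\operatorname{Var}[Y\mid D=1,X]$ is bounded below by a positive constant. The $\hat\mu_j$ are arbitrary functions of the training folds and their weights, subject to $\sup_x|\hat\mu_j(x)-\mu_j(x)|\le\delta_N$ for a given sequence $\delta_N\to0$.

**Theorem 3.** *Let Assumption 3 hold, and let the libraries contain $p$.*

*(i) In the setting of Theorem 1,*

$$|\hat\theta-\tilde\theta|\le(1+o_p(1))\,\delta_N\sqrt{\frac{8\Lambda\log M}{(1-1/K)N}}+o_p(N^{-1/2}).$$

*Under the condition of Theorem 1(ii), equality holds for some libraries and outcome estimators.*

*(ii) In the setting of Theorem 2, let $n\to\infty$, with $\lambda$, $\gamma$ and $M$ depending on $N$. Then $\sqrt n(\hat\theta-\tilde\theta)\to_p0$ for all admissible sequences of distributions, libraries and outcome estimators if and only if*

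$$\left(\delta_N^2+\frac1n\right)\Psi(\lambda_S,M)\log M\to0.\tag{1}$$

*In that case $\sqrt{N/V^*}\,(\hat\theta-\theta)\to_d\mathcal N(0,1)$.*

For CU-DML, condition (1) does not involve the number of controls. As an example, take the Brier score with $\log M\asymp n^{1/3}$, $\delta_N=n^{-1/3}$ and $n=N^a$, where $0<a<1$. DML satisfies (1) exactly when $a\ge3/4$. CU-DML satisfies it for every $a$.

## 3 The Brier score in two examples

First let $p\equiv\lambda$, and keep $\kappa=\gamma(1-\lambda)/\lambda$ controls per treated unit. Corollary 1 gives

$$\lambda\Lambda=\frac{1+1/\kappa}{4\rho(1-\rho)},\qquad \rho=\min\left\{\frac12,\ \frac{2\kappa\log\kappa}{\kappa^2-1}\right\},\tag{2}$$

with $\rho=1/2$ at $\kappa=1$. For the log loss, $\lambda\Lambda=1+1/\kappa$.

**Table 1: Worst-case squared error, in units of $8\log M/n$**

| Controls kept per treated unit | 1 | 4 | 10 | 19 | 39 | 99 | 999 |
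|---|---|---|---|---|---|---|---|
| Brier score | 2.00 | 1.25 | 1.11 | 1.23 | 1.68 | 3.00 | 18.35 |
| Log loss | 2.00 | 1.25 | 1.10 | 1.05 | 1.03 | 1.01 | 1.00 |

*Note:* The entries evaluate the limiting formulas for a constant propensity score. They are not simulated.

Numerically, (2) is smallest near $\kappa=10.2$. One-to-one undersampling beats the full sample once there are more than about 53 controls per treated unit. By this criterion, keeping about ten controls is better than keeping one, and balanced weighting is better than either.

The second example replaces the worst-case library by a standard model. Let $X\sim\mathcal N(0,I_d)$ and $\operatorname{logit}p(x)=\beta_0+\beta'x$, with $\|\beta\|\le1$. Estimate the coefficients by any vector in $\mathbb R^{d+1}$ whose total Brier loss is within one of the infimum. Assumption 1 is not imposed here.

**Theorem 4.** *Suppose $\lambda\le N^{-\epsilon}$ for a fixed $\epsilon>0$, $\log N=o(d)$ and $d\le n$.*

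*(i) If $n^2=o(Nd/\log N)$, the Euclidean error of the full-sample estimator tends to infinity in probability.*

*(ii) If $Nd\log N=o(n^2)$, that error tends to zero in probability.*

*(iii) After balanced undersampling and calibration, it tends to zero in probability whenever $d\log n=o(n)$.*

Up to logarithms, discarding controls lowers the required number of treated units from $\sqrt{Nd}$ to $d$.

## 4 Conclusion

For propensity scores selected by loss minimization, the loss decides whether imbalance is harmful. With the log loss, additional controls never raise the asymptotic worst-case error. With a bounded regular loss they can raise it by an arbitrarily large factor, and CU-DML can be efficient where DML is not.

Theorems 1 to 3 concern the worst case over finite libraries and outcome estimators, with a non-random rebalancing rate. They do not say that undersampling helps for every library. Nor do they cover the greedy forests in Ballinari's simulations.

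## A Appendix: Proofs

Write $\Gamma(q)$ for the total gain of $q$ over $p$ in the sample, so that $\hat p$ maximizes $\Gamma$. Markov's inequality gives, for $t>0$,

$$\mathbb P[\Gamma(q)\ge-x]\le\exp\{tx-N\,\mathbb E\chi_t(p(X),q(X))\}.\tag{A1}$$

Combining (A1) with a union bound is a classical device (Barron and Cover, 1991; van Erven et al., 2015).

**Lemma A1.** *In the setting of Theorem 1, put $h=\operatorname{logit}q-\operatorname{logit}p$, $m=p(1-p_S)$ and $v=v(p_S)$.*

*(i) Uniformly in $p\in I$, as $h\to0$, we have $|G|\le C|h|$ and*

$$\mathbb EG=-\tfrac12mvh^2+o(h^2),\qquad \mathbb EG^2=\omega mv^2h^2+o(h^2),\qquad \chi_t=\tfrac12a_th^2+o(h^2).$$

*(ii) $0<t^*<\infty$. For $0<t<t^*$, we have $\inf_Ia_t>0$, and $\chi_t$ is bounded away from zero on $\{p\in I,\ |h|\ge h_0\}$ for every $h_0>0$.*

*Proof.* We have

$$G=W\int_{p_S}^{q_S}\frac{(D-u)v(u)}{u(1-u)}\,du,\qquad \mathbb E[W(D-u)]=\frac p{p_S}(p_S-u),$$

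and $\mathbb E[W^2(D-p_S)^2]=\omega m$. Changing the variable to $\operatorname{logit}u$ and expanding the exponential gives (i).

For $q\ne p$, the gain is non-constant, is bounded above and has negative mean. By Jensen's inequality,

$$\mathbb Ee^{tG}<(\mathbb Ee^{t'G})^{t/t'}\qquad\text{for }0<t<t'.\tag{A2}$$

Also, $\chi_t$ is continuous on $I\times[0,1]$. The open sets $\{\chi_t>0\}$ therefore increase as $t\downarrow0$ and cover the compact set $\{|h|\ge1\}$, so one of them contains it. On $\{|h|\le1\}$ we have $\mathbb EG\le-ch^2$ and $|G|\le C|h|$, so $\chi_t\ge0$ there for small $t$. Hence $t^*>0$.

If $t<t'<t^*$, then $\chi_{t'}\ge0$ by (A2), and (i) gives $\omega t'v\le1$. This shows that $t^*<\infty$ and $\inf_Ia_t>0$. The last claim follows from (A2) and compactness. ∎

### Proof of Theorem 1

**Part (i).** Fix $t<t^*$ and $\zeta\in(0,1)$. Since $\Gamma(\hat p)\ge0$, (A1) shows that with probability at least $1-M^{-\zeta}$,

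$$\bar\chi:=\mathbb E_X\chi_t(p(X),\hat p(X))\le(1+\zeta)\frac{\log M}{N}.$$

Choose $h_0$ so that, for $|h|\le h_0$, we have $\chi_t\ge(1-\zeta)a_th^2/2$ and the integrand of $e$ is at most $(1+\zeta)|h|$. For $|h|>h_0$, that integrand is at most $C\chi_t$ by Lemma A1. The Cauchy–Schwarz inequality gives

$$e(\hat p)\le(1+\zeta)\sqrt{\frac{2\bar\chi\,\mathbb E[1/a_t]}{1-\zeta}}+C\bar\chi.$$

The last term is of smaller order. Let $\zeta\downarrow0$ and optimize over $t$.

**Part (ii).** Each false candidate will combine a small perturbation everywhere with a spike on a rare set.

*Step 1: constants.* The function $H(t)=\mathbb E[1/a_t]$ is smooth and convex on $(0,t^*)$, with $H(0+)=\infty$ and $\inf H=4\Lambda$. Fix $\zeta>0$. Choose $t_0<t^*<t_1$ with

$$H'(t_0)\le0,\qquad (t_1-t_0)|H'(t_0)|\le\zeta.$$

If $H$ has an interior minimizer, take it as $t_0$. Otherwise $H'$ is negative and increasing, and we take both points close to $t^*$.

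Put $f(x)=1/a_{t_0}(p(x))$, $A_1=\mathbb E[mvf^2]$ and $A_2=\mathbb E[\omega mv^2f^2]$. Then

$$H(t_0)=t_0A_1-t_0^2A_2,\qquad |H'(t_0)|=A_1-2t_0A_2.$$

Set $L=2\log M/(H(t_0)+4\zeta)$ and $\varepsilon=\sqrt{L/N}$, so that $L\to\infty$ and $\varepsilon\to0$.

The binary digits of the uniform function of $X$ supply independent fair signs $\sigma_j(X)$ and uniforms $U_l(X)$, for $j,l\ge1$. Their sample values are independent of $\mathcal F=\sigma\{(p(X_i),D_i,W_i):i\le N\}$.

*Step 2: perturbations.* Define $q_j$ by $h_{q_j}=\varepsilon\sigma_jf$, for $j\le M_1=\lfloor\exp(Lt_0^2A_2/2)\rfloor$. The gain at unit $i$ has the form $c_i+\sigma_j(X_i)b_i$, where $c_i$ and $b_i$ are $\mathcal F$-measurable and $O(\varepsilon)$. Lemma A1 and Chebyshev's inequality give

$$\sum_ic_i=-LA_1/2+o_p(L),\qquad \sum_ib_i^2=LA_2+o_p(L).$$

We use Kolmogorov's lower exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1). For independent fair signs, if $x\to\infty$ and $x\|b\|_\infty/\|b\|_2\to0$, then

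$$\mathbb P\Big[\sum_i\sigma_ib_i>x\|b\|_2\Big]\ge e^{-(1+o(1))x^2/2}.$$

Given $\mathcal F$, our $M_1$ signed sums are independent. Apply the inequality with $x=(1-\xi)\sqrt{2\log M_1}$ for arbitrarily small $\xi>0$. This yields

$$\max_j\Gamma(q_j)\ge-LA_1/2+Lt_0A_2-o_p(L)=-L|H'(t_0)|/2-o_p(L).\tag{A3}$$

*Step 3: spikes.* Since $t_1>t^*$, continuity provides a number $q^\dagger\in(0,1)$ and a set $J$, with $\mathbb P[p(X)\in J]>0$, such that $\chi_{t_1}(\cdot,q^\dagger)<0$ on $J$. The variable

$$G'=G(p(X),q^\dagger)\,1\{p(X)\in J\}$$

is bounded, with $\mathbb EG'<0$ and $\mathbb Ee^{t_1G'}>1$. Hence $\mathbb Ee^{t_2G'}=1$ for some $t_2\in(0,t_1)$. By strict convexity, $g=\mathbb E[G'e^{t_2G'}]>0$. Define $\nu$ and $M_2$ by

$$\nu g=L\{|H'(t_0)|/2+\zeta/t_1\},\qquad M_2=\lfloor e^{t_1\nu g}\rfloor.$$

For fixed $l$, the indicators $\iota_i=1\{U_l(X_i)\le\nu/N\}$ are independent Bernoulli$(\nu/N)$ variables given $\mathcal F$. Change their means to $\nu e^{t_2G_i'}/N$. Under the new law, the law of large numbers and Chebyshev's inequality give

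$$\sum_i\iota_iG_i'=\nu g+o_p(\nu),\qquad\sum_i\iota_i=\nu+o_p(\nu).$$

The log-likelihood ratio of the new law to the old one is

$$t_2\sum_i\iota_iG_i'-\frac\nu N\sum_i(e^{t_2G_i'}-1)+o_p(\nu)=t_2\nu g+o_p(\nu).$$

Now fix $\xi>0$ and consider the event

$$\sum_i\iota_iG_i'\ge(1-\xi)\nu g,\qquad\sum_i\iota_i\le2\nu.$$

Under the original law, its probability given $\mathcal F$ is at least $\exp\{-t_2\nu g-o_p(\nu)\}$. These events are conditionally independent across $l$, and $t_2<t_1$. With probability tending to one, the event therefore occurs for some $l\le M_2$.

*Step 4: the library.* Let $q_{jl}$ equal $q^\dagger$ on $\{U_l\le\nu/N,\ p\in J\}$ and $q_j$ elsewhere. The library consists of $p$ and all $q_{jl}$. For large $N$ it has at most $M$ elements, because

$$\log(M_1M_2)\le\tfrac L2\{H(t_0)+(t_1-t_0)|H'(t_0)|+2\zeta\}\le\tfrac L2\{H(t_0)+3\zeta\}.$$

Take $j$ from (A3) and $l$ from Step 3. Removing the perturbation at no more than $2\nu$ units changes the gain by $O(\varepsilon\nu)=o(L)$. Thus

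$$\Gamma(q_{jl})\ge L\zeta/t_1-\xi\nu g-o_p(L).$$

For small $\xi$ this is positive with probability tending to one, and then $p$ is not selected. Every $q_{jl}$ has error $(1+o(1))\varepsilon H(t_0)$, and

$$\varepsilon^2H(t_0)^2\ge\frac{2\log M}N\{H(t_0)-4\zeta\}\ge\frac{8(\Lambda-\zeta)\log M}N.$$

Letting $\zeta$ decrease sufficiently slowly with $N$ completes the proof. ∎

### Proof of Corollary 1

Under both schemes, $(1-p_S)/(1-p)\le\omega\le1$. Hence

$$4a_t\le p(1-p_S)/\omega\le p(1-p).$$

The log loss with undersampling has $\chi_1=0$, so $t=1/2$ is admissible. It gives equality when $\gamma=1$. If $\gamma=1$ and $v$ differs at two atoms of $p(X)$, then $tv$ cannot approach $1/2$ at both, and the bound is strict. This proves (i).

The gain under weighting is the conditional mean, given $D$, of the gain under undersampling. By Jensen's inequality, weighting does not decrease $\chi_t$ or $t^*$. It does not decrease $a_t$ either, which proves (ii).

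For (iii), write $\pi=p_S$, $y=q_S$ and $t_\pi=\log\{(1-\pi)/\pi\}/(1-2\pi)$. A retained unit has $D\sim\text{Bernoulli}(\pi)$ and gain $2(y-\pi)(D-\pi)-(y-\pi)^2$. The inequality of Kearns and Saul (1998), with a proof in Berend and Kontorovich (2013), states that

$$\mathbb Ee^{z(D-\pi)}\le e^{z^2/(4t_\pi)}\qquad\text{for all real }z.$$

So $\chi_t\ge0$ for $t\le t_\pi$. If $\pi\ne1/2$, then $\chi_{t_\pi}=0$ at $y=1-\pi$, and (A2) excludes larger $t$. If $\pi=1/2$, the requirement $a_t\ge0$ excludes $t>2$.

Finally, for constant $p$ and balanced weighting, the proof of (ii) gives $t^*\ge2$. The choice $t=2(1-\lambda)$ yields $4a_t=\lambda(1-\lambda)$. ∎

### Proof of Theorem 2

Write $s=\lambda_S$, $\pi=p_S(x)$ and $y=q_S(x)$. Rebalancing shifts all logits by the same amount. Assumption 1 therefore gives

$$\eta s\le\pi\le\min(s/\eta,\,1-\eta)$$

for some $\eta=\eta(B)\in(0,1)$. Moreover, $\min(1,|y/\pi-1|)\asymp\min(1,|h_q|)$. Under undersampling, a unit is retained with probability $p/\pi\asymp\lambda/s$, and a retained unit is treated with probability $\pi$.

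Rescale the loss so that $v(s)=1$, and put $g(r)=\int_s^{\min(rs,1)}v(u)u^{-1}du$. Assumption 2 has two consequences:

- For fixed $c\in(0,1)$, $v\asymp1$ on $[cs,\min(s/c,1-c)]$. In particular, $\Psi$ is bounded away from zero.
- $g(2r)\le Cg(r)$ for $r\ge2$. For $rs\le1/4$ this follows from part (ii) of the assumption, and for $rs>1/4$ from part (i).

The first fact also shows that, if $|h_q|\le1$,

$$|\mathbb E\Gamma(q)|+\operatorname{Var}[\Gamma(q)]\le Cn\,\mathbb E[h_q^2].\tag{A4}$$

**Part (i).** Consider undersampling first, and let $u^*=\min\{1,3Ms/(\eta\alpha)\}$. We claim that for $t=c_\alpha/\Psi$, with $c_\alpha$ small,

$$\chi_t\ge c\,t\lambda\min(1,h_q^2)\qquad\text{whenever }y\le u^*.\tag{A5}$$

Let $F(y)=\mathbb E[e^{tG}\mid W=1]$. Since $\chi_t=(p/\pi)(1-F(y))$, it suffices to show that

$$F(y)\le1-c\,ts\min\{1,(y/\pi-1)^2\}.$$

*Case $y<\pi$.* A control gains at most $\int_0^\pi v(u)(1-u)^{-1}du\le Cs$. Cap the loss of a treated unit at a constant, chosen so that the mean gain is at most $-\pi$ whenever the cap binds. Capping only increases the gain. When the cap does not bind, the mean is

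$$-\int_y^\pi\frac{(\pi-u)v(u)}{u(1-u)}\,du.$$

In both cases the capped gain is bounded, has mean at most $-cs(1-y/\pi)^2$, and has second moment at most $Cs(1-y/\pi)^2$. The inequality $e^z\le1+z+z^2$ for $z\le1$ gives the claim.

*Case $y>\pi$.* Define

$$a(u)=\int_\pi^u\frac{v(z)}z\,dz,\qquad b(u)=\int_\pi^u\frac{v(z)}{1-z}\,dz.$$

Then $F(\pi)=1$ and

$$F'(u)=t\,v(u)\left[\frac\pi ue^{ta(u)}-\frac{1-\pi}{1-u}e^{-tb(u)}\right].$$

We have $a(u)\le C_\alpha\Psi\log(u/\pi)$ on $[\pi,u^*]$. For $u\le\min(2s/\eta,1-\eta/2)$, this holds because $v\asymp1$. For larger $u$, it follows from $\log(u/\pi)\ge c$, the bound $a(u)\le C+g(\max\{2,u/s\})$, the definition of $\Psi$ and the inequality $g(2r)\le Cg(r)$.

Fix $u_0\in(1-\eta/4,1)$, to be specified below. Choose $c_\alpha$ so that $ta(u)\le\frac14(1-u_0)\log(u/\pi)$. For $u\le u_0$ we have $b(u)\le a(u)/(1-u_0)$, so the bracket in $F'$ is at most

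$$(\pi/u)^{3/4}-(\pi/u)^{1/4}\le0.$$

Integrating over $[\pi,\min\{y,(1+\eta/2)\pi\}]$ already gives the required decrease of $F$.

If $y>u_0$, the interval $[u_0,y]$ increases $F$ by at most $2t\pi^{3/4}\int_{u_0}^1v$. The interval $[1-\eta/2,1-\eta/4]$, which has not yet been used, decreases it by at least $ct\pi^{1/4}\int_{1-\eta/2}^{1-\eta/4}v$, with $c$ depending only on $\eta$. Since $v$ is integrable, the decrease dominates when $u_0$ is close to one. This choice of $u_0$ does not depend on the scaling of $v$. This proves (A5).

*Large predictions.* Suppose $u^*<1$. Define $\tilde q$ by $\tilde q_S=\min(q_S,u^*)$, and let $z_i$ be the integral of $v(u)/u$ from $\tilde q_S(X_i)$ to $q_S(X_i)$. In passing from $\tilde q$ to $q$, a treated unit gains $z_i$, and a retained control loses at least $z_iu^*/(1-u^*)$. Hence

$$\Gamma(q)-\Gamma(\tilde q)\le\frac1{1-u^*}\sum_iW_iz_i(D_i-u^*).$$

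Condition on all $(X_i,W_i)$. By Markov's inequality, the right side is positive with probability at most $s/(\eta u^*)=\alpha/(3M)$. Outside an event of probability $\alpha/3$, we thus have $\Gamma(q)\le\Gamma(\tilde q)$ for all $q\in\mathcal Q$. Since $u^*\ge2\pi$, the truncation does not change $\min(1,|y/\pi-1|)$.

*Conclusion.* By (A4), with probability at least $1-\alpha/3$,

$$\Gamma(\hat p)\ge\Gamma(q^\circ)\ge-x,\qquad x=C_\alpha(1+n\,\mathbb E[h_{q^\circ}^2]).$$

Apply (A1) and (A5) to the truncated candidates. Outside a further event of probability $\alpha/3$,

$$c\,t\,n\,\mathbb E_X\min(1,h_{\hat p}^2)\le tx+\log(3M/\alpha).$$

Since $e(q)^2\le C\,\mathbb E\min(1,h_q^2)$, this proves (i) for undersampling. When $s=1/2$ we have $u^*=1$. Then (A5) passes to weighting by Jensen's inequality, and the same conclusion follows.

**Part (iii).** Let $X$ be uniform on $[0,1]^M$. Take the library

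$$p_j(x)=\lambda\{1+\Delta\operatorname{sign}(x_j-1/2)\},\qquad j\le M,$$

with $\Delta^2=c\min(1,\log M/n)$. For small $c$, each $p_j$ satisfies Assumption 1. The sample laws have pairwise Kullback–Leibler divergences at most $Cn\Delta^2$. The errors of any function under two different $p_j$ sum to at least $c'\Delta$. Fano's inequality, or the two-point bound for $M=2$, gives (iii) (Tsybakov, 2009, Theorems 2.2 and 2.5).

**Part (ii).** If $s>1/4$, then $\Psi\asymp1$ and (iii) applies. So let $s\le1/4$, let $X$ be as above, and take $p\equiv\lambda$.

Because $g(2r)\le Cg(r)$, there is $r\in[2,\min\{M,1/(2s)\}]$ with $g:=g(r)\ge c\Psi\log r$. For constants $c_1$ small, $C_1$ large and $c_3$ small, chosen in this order, set

$$T=\min\left\{\left\lfloor\frac n2\right\rfloor,\ \max\left(1,\left\lfloor\frac{\log M}{\log(C_1r)}\right\rfloor\right)\right\},\qquad \nu=\frac{c_1T}{rn},\qquad\Delta^2=c_3\min\left(1,\frac{Tg}n\right).$$

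Note that $Tg\ge c\min(n,\Psi\log M)$.

On the rebalanced scale, let $y_0=s\{1+\Delta\operatorname{sign}(x_M-1/2)\}$. For $1\le j<M$, let $y_j=rs$ on the slab $\{x_j\le\nu\}$ and $y_j=y_0$ elsewhere. The library consists of $p$ and the calibrated versions of these $y_j$. Each of the latter has error at least $c\Delta$.

With probability at least $3/4$, the number $n_1$ of treated units lies in $[n/2,2n]$ and at most $2n/s$ controls are retained. Condition on treatments and weights with these properties. Slab $j$ contains at least $T$ treated units with probability at least

$$(n_1\nu/T)^T(1-\nu)^{n_1}\ge(C_1r)^{-T}\ge\frac1{C_1M}.$$

Independently, with probability at least $1/2$, it contains at most $4c_1T/(rs)$ retained controls.

Relative to $y_0$, each treated unit in the slab gains at least $c_2g$, and each retained control there loses at most $C_2rsg$. Here $c_2$ and $C_2$ depend only on $v$. For small $c_1$, both events together give a net gain of at least $c_2Tg/2$. The slabs are conditionally independent, so some slab succeeds with unconditional probability at least

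$$2c_0:=\tfrac34\left(1-e^{-1/(4C_1)}\right).$$

By (A4) and Chebyshev's inequality, $y_0$ loses at least $c_2Tg/2$ against the truth with probability at most $Cc_3/(Tg)$. This is at most $c_0$ for small $c_3$. Hence $p$ is not selected with probability at least $c_0$, which proves (ii). ∎

### Proof of Corollary 2

If the loss is bounded, then $\int_1^\infty v(e^{-z})\,dz<\infty$. Hence $\liminf_{s\to0}v(s)\log(1/s)=0$. Taking $r=1/s\le M$ gives $\Psi(s,M)\ge c/\{v(s)\log(1/s)\}$, which is unbounded.

For power weights, direct integration gives $g(r)\le C\log r$ when $b\le0$, and $g(r)\asymp r^b$ when $b>0$, for $2\le r\le1/s$. ∎

### Proof of Theorem 3

Condition on the training data and weights for fold $k$. Let $\bar q$ be the clipped score and $e_k$ its error. The estimated score minus $\tau(Z)$ equals

$$(\hat\mu_1-\mu_1)\Big(1-\frac D{\bar q}\Big)+D(Y-\mu_1)\Big(\frac1{\bar q}-\frac1p\Big)$$

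minus the analogous expression for the controls. Its second moment is at most $C(\delta_N^2+e_k)/\lambda$, and its mean is

$$b_k=\mathbb E_X\left[(\bar q-p)\left(\frac{\hat\mu_1-\mu_1}{\bar q}+\frac{\hat\mu_0-\mu_0}{1-\bar q}\right)\right].\tag{A6}$$

Thus $|b_k|\le\delta_Ne_k$. The choice $\hat\mu_j=\mu_j+\delta_N\operatorname{sign}(\bar q-p)$ gives $b_k=\delta_Ne_k$. Whenever all $e_k\to_p0$, Chebyshev's inequality within each fold yields

$$\hat\theta-\tilde\theta=\frac1K\sum_kb_k+o_p(n^{-1/2}).\tag{A7}$$

Part (i) now follows from Theorem 1, and the sufficiency of (1) from Theorem 2(i). Moreover, $V^*\asymp1/\lambda$ and $|\tau|\le C/\lambda=o(\sqrt{NV^*})$. Lindeberg's theorem gives the normal limit.

Suppose (1) fails, and use the designs and libraries of Theorem 2(ii) for the training sample size. Along a subsequence, one of two cases holds.

*Case 1: $\Psi\log M=o(n)$ and $\delta_N^2\Psi\log M\ge c$.* Then (A7) holds. With the outcome estimators above, all $b_k\ge0$, and $\sqrt n\,b_1\ge c'$ with probability bounded away from zero.

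*Case 2: $\Psi\log M\ge cn$.* Then $e_1\ge c'$ with probability bounded away from zero. Let $Y$ be an independent fair sign, and take $\hat\mu_j=\mu_j=0$. Given the covariates, treatments and weights, $\hat\theta-\tilde\theta$ is a weighted sum of independent signs. Its variance is at least

$$N^{-2}\sum_{i\in\text{fold }1}D_i\{1/\bar q(X_i)-1/p(X_i)\}^2.$$

After multiplication by $\lambda^2$, the summands are bounded and their total conditional mean is at least $cne_1^2$. On $\{e_1\ge c'\}$, the variance therefore exceeds $c''/n$ with conditional probability tending to one. By the Paley–Zygmund inequality, $\sqrt n(\hat\theta-\tilde\theta)$ does not tend to zero in probability. ∎

### Proof of Theorem 4

**Part (i).** We have $e^{\beta_0}\asymp\lambda$. Condition on the treatments, with between $n/2$ and $2n$ treated units. The covariate vectors are then independent. Each has a density bounded by a constant times that of $\mathcal N(\beta,I_d)$ or $\mathcal N(0,I_d)$.

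Consequently, $\mathbb E\exp\{c(u'X_i)^2\}\le2$ for unit vectors $u$, and $\min_i\|X_i\|^2\ge d/2$ with probability tending to one. Take a union bound over a $1/4$-net of the sphere, of size at most $9^d$, and over subsets of treated units. With probability tending to one, for every $k$, every set $S$ of $k$ treated units and every unit vector $u$,

$$\sum_{i\in S}(u'X_i)^2\le C\{d+k\log(2en/k)\}.\tag{A8}$$

Minimizing the Brier loss is the same as maximizing $\Phi(q)=\sum_i\{2D_iq(X_i)-q(X_i)^2\}$. Let $S$ consist of the first $T=\lfloor cd/\log N\rfloor$ treated units, and put $w=\sum_{i\in S}X_i$.

For each unit $j$, the vector $\sum_{i\in S\setminus\{j\}}X_i$ is independent of $X_j$. By (A8), its norm is at most $C\sqrt{Td}$. With probability tending to one, its inner product with $X_j$ is therefore at most $C\sqrt{Td\log N}\le d/8$ in absolute value, for all $j$, if $c$ is small.

So $w'X_j\ge3d/8$ on $S$ and $w'X_j\le d/8$ off $S$. Steep logistic functions approximate the indicator of $S$ on the sample. Thus $\sup\Phi\ge T$, and the estimator has $\Phi\ge T-1$, where $T\to\infty$.

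Now consider coefficients within a fixed distance $R$ of the truth. By (A8), the $k$-th largest value of $q(X_i)$ among the treated is at most

$$C_R\,\lambda\exp\left\{C_R\sqrt{d/k}+C_R\sqrt{\log(2en/k)}\right\}.$$

We sum these values over three ranges:

- The terms with $k>d$ sum to $O(n\lambda)$.
- Each term with $d/\log^{3/2}N<k\le d$ is at most $N^{-\epsilon/2}$ for large $N$.
- Each remaining term is at most one.

Since $n\lambda=n^2/N=o(d/\log N)$, it follows that

$$\Phi(q)\le2\sum_iD_iq(X_i)=O\left(n\lambda+dN^{-\epsilon/2}+d/\log^{3/2}N\right)=o(T),$$

uniformly over the ball. For every $R$, the estimator thus lies outside this ball with probability tending to one.

**Parts (ii) and (iii).** We use a standard bound (Györfi et al., 2002, Theorems 9.4 and 11.4). Suppose a class of $[0,1]$-valued functions has VC-subgraph dimension $V$ and contains the regression function of a binary response. Then a fit on $N$ observations whose residual sum of squares is within one of the infimum has squared $L_2$ error $O_p(V\log N/N)$. For the logistic class, $V=O(d)$.

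Under (ii), this gives $\|\hat p-p\|_2=o_p(\lambda)$. Under (iii), the retained sample is i.i.d. given its size, which is $2n(1+o_p(1))$. Its covariate density is at least half the Gaussian density, so $\|\hat p_S-p_S\|_2=o_p(1)$.

The variable $\operatorname{logit}p(X)-\operatorname{logit}\lambda$ is bounded in probability. In both cases, therefore, $h_{\hat p}(X)\to_p0$ at an independent draw $X$. Since $h_{\hat p}$ is affine and $X$ is standard Gaussian, its intercept and the norm of its slope tend to zero in probability. ∎
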